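# Does the Optimizer Decide What Leaks? A Provable Separation between Muon, Gradient Descent and the $\ell_\infty$ Bias of Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks trained with Muon have been observed to expose more training data than networks trained with SGD or Adam (Habani et al., 2026). It has been unclear whether this reflects what the weights contain, or only the attacks tried and the time spent training. We prove that the optimizer alone can decide whether reconstruction is possible. Consider a two-layer leaky ReLU network of polynomial width trained on a high-dimensional Gaussian mixture. After Muon training from a small random initialization, a polynomial-time attack recovers every training example from the final weights, however long training continues. At every KKT point of the Euclidean margin problem, no attack does asymptotically better than guessing the class mean. At every KKT point of the $\ell_\infty$ problem associated with Adam, the best squared correlation is smaller still, by a factor $2/\pi$. All three networks have vanishing test error. The $\ell_\infty$ geometry is nevertheless not safe in itself: with a cubic activation, its maximum-margin networks expose almost every example.

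## 1 Introduction

A released classifier can reveal the examples it was trained on. Haim et al. (2022) recovered training images from weights alone, using the fact that gradient descent drives a homogeneous network toward a KKT point of a Euclidean margin problem (Lyu and Li, 2020; Ji and Telgarsky, 2020).

Muon (Jordan et al., 2024) and Adam are associated with the spectral and $\ell_\infty$ norms instead (Gronich and Vardi, 2026a). Habani et al. (2026) adapted the attack to these geometries and observed the leakage ordering Muon $\succ$ SGD $\succ$ Adam. They explain Adam's position through *weight-specificity*, the number of continuous parameters in the stationarity target. It is zero for $\ell_\infty$ and maximal for $\ell_2$. They attribute Muon's lead to faster convergence, and expect it to narrow when SGD is trained longer.

Two questions remain for anyone choosing an optimizer for privacy. Does Muon store more about the data, or does it only converge sooner? When an attack fails, could a better one succeed? Answering them requires an attack that provably works for one optimizer and a bound against all attacks for another, on the same data and architecture.

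We give both. The quantity that decides leakage turns out to be the activation pattern. At Euclidean and $\ell_\infty$ KKT points, all examples of a class activate the same neurons, so the weights contain only sums over classes. Muon preserves a random binary code for each example, inherited from the initialization. Its neurons become vertices of two parallelepipeds whose edges point along the training inputs.

**Our contributions are:** (i) a description of the Muon trajectory at all times, with a polynomial-time attack that recovers every example (Section 3); (ii) asymptotically sharp bounds against all attacks at all $\ell_2$ and $\ell_\infty$ KKT points, which establish the observed ordering in this model (Sections 4.1–4.2); (iii) a smooth network for which $\ell_\infty$ leaks far more than $\ell_2$, so that no function of the norm alone can rank them (Section 4.3).

## 2 Related Work

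**Guarantees for reconstruction.** Positive results are known in kernel and random-feature regimes (Loo et al., 2024; Iurada et al., 2025; Tansley et al., 2026). Shen et al. (2026) prove identifiability for polynomial activations, assuming a rank condition on the trained neurons. Tansley and Cartis (2026) prove it for weight decay toward a known random reference, and relate non-uniqueness under ordinary weight decay to repeated neurons. Refael et al. (2025) construct alternative datasets that satisfy the same KKT equations. Our attack needs no reference weights and no assumption on the trained network. Our impossibility result allows an attacker who knows the data distribution. We know of no earlier theorem separating optimizers by whether reconstruction is possible.

**Implicit bias and collapse.** The collapse of Euclidean KKT points to two neuron directions is known for closely related models (Phuong and Lampert, 2021; Lyu et al., 2021; Frei et al., 2023). We add an $\ell_\infty$ counterpart and convert both into privacy bounds by a symmetry argument in the tradition of Ng (2004). Adam's $\ell_\infty$ bias holds under assumptions, and depends on the learning-rate schedule (Gronich and Vardi, 2026a,b). Our statements about Adam concern this regime only.

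**Decoding.** Recovering vectors from their unknown $0/1$ combinations is a hidden subset sum problem. We use the linearization idea of Coron and Gini (2020), followed by Jennrich's simultaneous diagonalization (Harshman, 1970). Related mixtures have been used to invert single gradients (Kariyappa et al., 2023; Li et al., 2024). The new point is that this structure survives in Muon's weights at convergence.

### 2.1 Preliminaries: model and threat model

**Data and network.** Let $n$ and $m$ be even. Half of the labels $y_i\in\{\pm1\}$ are positive, and
$$x_i=y_iz_i,\qquad z_i=\mu+\xi_i,\qquad \mu\sim N(0,\rho^2I_d/d),\qquad \xi_i\sim N(0,I_d/d),$$
with $\mu,\xi_1,\dots,\xi_n$ independent. The network is
$$f(x;W)=\frac1{\sqrt m}\sum_{j=1}^m\chi_j\,\phi(w_j\cdot x),\qquad \phi(h)=\max\{h,\alpha h\}.$$
The output weights $\chi_j\in\{\pm1\}$ are fixed, and half are positive. The margins are $q_i=y_if(x_i;W)$. The loss is $L=\sum_i\ell(q_i)$, with $\ell$ logistic or exponential.

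**Assumption 2.1.** The constants $\alpha\in(0,1)$ and $\varepsilon\in(0,1/3]$ are fixed, $n\to\infty$, and
$$n^{2+\varepsilon}\le m,d\le n^{1/\varepsilon},\qquad \rho=n^{-o(1)},\qquad \rho^2\log n\to0 .$$

For example, one may take $\rho=1/\log n$.

**Notation.** Let $U$ have rows $u_j=\chi_jw_j$, and let $X,Z$ have rows $x_i,z_i$. Put
$$K=ZZ^\top,\qquad P=\sqrt m\,UZ^\top,\qquad \tau_{ji}=\chi_jy_i .$$
A pair $(j,i)$ is *matched* if $\tau_{ji}=1$. With $\theta=(1+\alpha)/2$ and $\theta'=(1-\alpha)/2$, the activation slopes are $B_{ji}=\theta+\theta'\operatorname{sign}(\tau_{ji}P_{ji})$. Then
$$q_i=\frac1m\sum_jB_{ji}P_{ji},\qquad -\nabla_UL=\frac{B\Lambda Z}{\sqrt m},\qquad \Lambda=\operatorname{diag}(-\ell'(q_i)).\tag{1}$$

**KKT directions.** We call $W$ a *KKT direction* for a norm $\|\cdot\|$ if its margins are positive and
$$\langle U,B\Lambda Z\rangle=\|U\|\,\|B\Lambda Z\|_\star\tag{2}$$
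for some slopes $B_{ji}\in\partial\phi(w_j\cdot x_i)$ and some $\Lambda=\operatorname{diag}(\lambda)$. Here $\lambda$ is a probability vector supported on the examples of smallest margin. Up to scale, this is the KKT system of $\min\frac12\|W\|^2$ subject to $q_i\ge1$. The $\ell_2$ and $\ell_\infty$ norms are entrywise.

**Muon.** The polar factor replaces each nonzero singular value of a matrix by one. We study full-batch Muon with exact orthogonalization:
$$M_t=\beta_tM_{t-1}-\nabla L(W_t),\qquad W_{t+1}=W_t+\eta_t\operatorname{polar}(M_t).$$

- The buffer discards the first two gradients: $\beta_t=0$ for $t\le2$. Afterwards $\beta_t=\beta$, for any fixed $\beta\in[0,1)$.
- The steps satisfy $\eta_0=\eta_1=\eta\le1-\beta$, $0<\eta_t\le\eta$, and $T_t:=\sum_{t'<t}\eta_{t'}\to\infty$.
- The entries of $W_0$ are independent $N(0,\varsigma^2)$, for any $0<\varsigma\le\eta n^{-\varepsilon}/\sqrt m$.

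Spectral descent with a constant step is a special case.

**Threat model.** An attack sees the released network but not the initialization. It may use randomness and unlimited computation, and it outputs at most $2n$ unit vectors $\hat x$. The leakage of example $i$ is
$$\mathrm{leak}_i=\max_{\hat x}\cos^2(\hat x,x_i).$$
Guessing the population mean $\mu$ gives leakage $(1+o(1))\rho^2$, for training examples and fresh examples alike.

## 3 A Polynomial-Time Attack on Muon

**Theorem 3.1 (Muon leaks every example).** Under Assumption 2.1, there are a constant $C$ and a randomized polynomial-time attack such that the following hold with probability $1-o(1)$ over the data and initialization.

(a) Let $W$ be any iterate $W_t$ with $T_t\ge\eta n^C$, or any limit point of $W_t/\|W_t\|_{\rm sp}$. Give the attack any matrix within spectral distance $n^{-C}\|W\|_{\rm sp}$ of $W$. With probability $1-o(1)$, it returns $n$ labeled vectors which, after reordering, satisfy
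$$\hat y_i=y_i\ \text{ for all }i,\qquad \max_i\|\hat x_i-x_i\|_2=o(1).$$

(b) If $\eta_t\to0$, every such limit point is a KKT direction for the spectral norm and a local maximizer of the spectral margin.

All proofs are in Appendix A.

### 3.1 Muon freezes a binary code

Let $s_{ji}=\operatorname{sign}P_{ji}(0)$, and define
$$B^*_{ji}=\begin{cases}\theta+\theta's_{ji}&\text{if }(j,i)\text{ is matched},\\ \alpha&\text{otherwise}.\end{cases}$$
On matched pairs, this is the activation pattern at initialization.

**Proposition 3.2 (Frozen code).** With probability $1-o(1)$, for every $t\ge2$ the slope matrix is $B^*$ and $\min_{j,i}|P_{ji}(t)|\ge\rho T_t/2$. For every $t\ge3$,
$$U_t=U_2+(T_t-T_2)\,B^*F_t/\sqrt m,$$
where row $i$ of $F_t\in\mathbb R^{n\times d}$ has cosine $1-o(1)$ with $z_i$. The singular values of $F_t$ lie between $\Omega(n^{-1/2})$ and $O(1)$. The $n$ nonzero singular values of $B^*F_t/\sqrt m$ are $1+o(1)$.

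The gradient has a dominant part of rank at most two, which carries the class means. Following it activates every matched pair and erases the code. Orthogonalization gives the remaining directions equal weight, and they reinforce the code.

The main difficulty is to control this for all time. The loss weights depend exponentially on margins that grow without bound, and unequal weights could rotate the polar factor. We show that a weak restoring force keeps all margins within $o(1)$ of each other forever.

### 3.2 Decoding

Suppose $U=B^*F/\sqrt m$, and let $f_i$ be the rows of $F$. Two neurons with the same output sign differ by a signed subset sum of the $f_i$ from that class. The attack reads $n$ from the singular values of $U$ and performs the following steps for each output sign.

1. Subtract one neuron from the others. Express the differences as vectors $p_j\in\mathbb R^{n/2}$ in their leading singular subspace.
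2. Draw standard Gaussian vectors $\zeta,\zeta'\in\mathbb R^{n/2}$. Find symmetric $Q,Q'$ solving $p_j^\top Qp_j=\zeta\cdot p_j$ and $p_j^\top Q'p_j=\zeta'\cdot p_j$ by least squares.
3. Compute the unit eigenvectors of $Q'^{-1}Q$ and map them back to $\mathbb R^d$.

Finally, orient the $n$ vectors so that $u_1$ has positive coefficients in them. Label each by its output sign and multiply it by that label.

**Lemma 3.3 (Stable decoding).** With probability $1-o(1)$ over $B^*$, the following holds for every $F$ obeying the singular-value bounds of Proposition 3.2. With probability $1-o(1)$, the attack returns the vectors $y_if_i/\|f_i\|$ with their labels. For a sufficiently large constant $C'$, perturbing $U$ by $n^{-C'}$ changes each output by $o(1)$.

## 4 What Can Any Attack Learn in the Other Geometries?

### 4.1 Collapse, and a bound against all attacks

**Lemma 4.1 (Collapse).** Under Assumption 2.1, with probability $1-o(1)$, every $\ell_2$ or $\ell_\infty$ KKT direction has $P_{ji}>0$ for all $j,i$. Its slope matrix $B^\flat$ therefore equals $1$ on matched pairs and $\alpha$ elsewhere.

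A contrived training rule could hide data in its choice among KKT points. We exclude this with a symmetry that the usual optimizers have. A rule is *$G$-equivariant* if $(Xg,Wg)$ has the law of $(X,W)$ for every $g$ in the matrix group $G$. From an isotropic Gaussian initialization, gradient descent is equivariant under orthogonal maps, and Adam is equivariant under coordinate permutations. Their limiting directions inherit these symmetries.

**Theorem 4.2 (Only the class mean leaks).** Let Assumption 2.1 hold and fix any attack.

(a) For an orthogonally equivariant rule, with probability $1-o(1)$, if $W$ is an $\ell_2$ KKT direction then
$$\max_i\mathrm{leak}_i\le(1+o(1))\rho^2.$$

(b) For a permutation-equivariant rule, with probability $1-o(1)$, if $W$ is an $\ell_\infty$ KKT direction then
$$\max_i\mathrm{leak}_i\le(2/\pi+o(1))\rho^2.$$

In each case, outputting the direction of any one neuron attains the bound for every $i$.

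For gradient descent, the KKT hypothesis can be verified.

**Corollary 4.3 (Gradient descent).** Run gradient descent on the logistic loss from an isotropic Gaussian initialization, with a sufficiently small constant step. With probability $1-o(1)$ it converges in direction to an $\ell_2$ KKT direction, so Theorem 4.2(a) applies. The same bound holds for every sufficiently late normalized iterate released with independent Gaussian noise of any prescribed positive variance.

Theorem 3.1 tolerates inverse-polynomial noise. The same noisy release therefore protects the examples after gradient descent and exposes them after Muon.

### 4.2 The ordering

In this model the optimal leakage is $1-o(1)$ for Muon, $(1+o(1))\rho^2$ for gradient descent, and $(2/\pi+o(1))\rho^2$ in the $\ell_\infty$ regime. Hence
$$\boxed{\ \text{Muon}\ \succ\ \text{gradient descent}\ \succ\ \text{Adam in the }\ell_\infty\text{ regime}.\ }$$
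The first gap holds between limits, so further training cannot close it. It is also invisible in the asymptotic test error.

**Proposition 4.4 (All three generalize).** With probability $1-o(1)$, all Muon limit directions and all $\ell_2$ and $\ell_\infty$ KKT directions have test error $o(1)$.

### 4.3 Zero specificity is not a defense

Now train both layers of the smooth network $f(x)=\sum_ja_j(w_j\cdot x)_+^3$. The three margin norms are $\max\{\|a\|_2,\|W\|_{\rm sp}\}$ and the $\ell_\infty$ and $\ell_2$ norms of $(a,W)$.

**Theorem 4.5 (Reversal).** Let $m,d$ be as in Assumption 2.1, and let $d^{-1/4}\log n\le\rho=o(n^{-1/2})$. With probability $1-o(1)$, the global margin maximizers satisfy the following.

(a) For every spectral maximizer, all but $o(n)$ examples have squared cosine $1-o(1)$ with some neuron.

(b) For every $\ell_\infty$ maximizer, all but $o(n)$ examples have squared cosine at least $2/\pi-o(1)$ with some neuron.

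(c) Every $\ell_2$ maximizer has exactly two nonzero neurons. If it is chosen by an orthogonally equivariant rule, any fixed attack has $\max_i\mathrm{leak}_i=o(1)$.

| Geometry | Specificity | Leaky ReLU | Cubic ReLU |
|---|---|---|---|
| Spectral | intermediate | $1-o(1)$ | $1-o(1)$ |
| $\ell_2$ | maximal | $(1+o(1))\rho^2$ | $o(1)$ |
| $\ell_\infty$ | zero | $(2/\pi+o(1))\rho^2$ | $\ge2/\pi-o(1)$ |

*Table 1: Squared cosine with the training examples, in the senses of Theorems 3.1, 4.2 and 4.5.*

The two-neuron conclusion in (c) holds at every width $m\ge2$. Rotating all inputs while fixing those two neurons preserves the whole KKT system and all input norms. This disproves the Euclidean half of the identifiability conjecture of Habani et al. (2026, Appendix C).

## 5 Discussion

With the data, architecture and loss held fixed, the optimizer can determine whether a converged network contains its training set. In our leaky ReLU model, Muon preserves differences between neurons that the other two geometries remove, and those differences identify the examples.

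The results have limits. The trajectory analysis uses Gaussian data, a fixed output layer, small initialization, exact orthogonalization and a two-step delay before momentum accumulates. It does not cover the deeper image classifiers of Habani et al. (2026). Theorem 4.2 concerns reconstruction from KKT directions. It does not exclude membership inference or attacks on exact finite-time iterates, and we do not prove that Adam reaches an $\ell_\infty$ KKT direction on this nonsmooth network. Theorem 4.5 concerns global maximizers rather than trajectories.

## Appendix A. Proofs

Write $A\lesssim A'$ for $A\le n^{o(1)}A'$, and use $\asymp$ for equality up to constants. All asymptotic bounds are uniform in $i,j,t$. Set
$$\nu=n^{-\varepsilon/3},\qquad\delta=\sqrt\nu .$$
Under Assumption 2.1 we have $1/\rho\lesssim1$. Anything $\lesssim\nu$ is $o(\delta)$, and anything $\lesssim\delta$ is $o(\rho)$.

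Define the orthogonal projections
$$\Pi_1=\mathbf1\mathbf1^\top/n,\qquad\Pi_2=yy^\top/n,\qquad\Pi_0=I-\Pi_1-\Pi_2 .$$
Thus $\Pi_0$ subtracts class means. Their span $\mathcal A$ is a commutative algebra. It consists of the matrices whose $(i,k)$ entry depends only on whether $i=k$ and whether $y_i=y_k$.

For an $n\times n$ matrix put $Y_{ab}=\Pi_aY\Pi_b$ for $a,b\in\{0,1,2\}$, and let $\|Y\|_\bullet$ be $n$ times its largest absolute entry. This norm is submultiplicative and dominates the spectral norm. Multiplying by a $\Pi_a$ at most doubles it. Finally,
$$K^\circ:=\mathbb EK=I+\rho^2\mathbf1\mathbf1^\top=\sum_ak_a\Pi_a,\qquad k_0=k_2=1,\quad k_1=1+n\rho^2 .$$

### A.1 Two concentration lemmas

**Lemma A.1.** For any $\rho\in(0,1]$, the following hold with probability $1-o(1)$.

(i) All entries of $Z$ and of $K-K^\circ$ are $O(\sqrt{\log n/d})$. In particular $\|K-K^\circ\|_\bullet\le\nu$.

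(ii) For every $x=c_0\mu+\sum_{i=1}^nc_i\xi_i$, both $\|x\|_2$ and $\sqrt{\pi/(2d)}\,\|x\|_1$ equal $(1+O(n^{-1/2}))(\rho^2c_0^2+\sum_{i\ge1}c_i^2)^{1/2}$.

*Proof.* Part (i) follows from Gaussian tails, Bernstein's inequality and a union bound. For (ii), a standard Gaussian $d\times(n+1)$ matrix embeds $\ell_2^{n+1}$ into both $\ell_2^d$ and $\ell_1^d$ with relative distortion $O(\sqrt{n/d})$. See Plan and Vershynin (2014) for the $\ell_1$ statement. ∎

Let $\omega=\frac2\pi\arcsin\frac{\rho^2}{1+\rho^2}\asymp\rho^2$, and let $\bar s_j^\pm$ be the mean of $s_{ji}$ over the class $y_i=\pm1$.

**Lemma A.2.** With probability $1-o(1)$:

(i) Over the neurons of either output sign, the averages of $s_{ji}$ and of $s_{ji}s_{jk}$, for $i\ne k$, are within $O(\nu/n)$ of $0$ and $\omega$ respectively.

(ii) For every $j$, $\bar s_j^\pm=o(1)$ and $\bar s_j^+-\bar s_j^-=o(\rho)$.

(iii) $\max_{j,i}|P_{ji}(0)|\le\eta\nu$ and $\|U_0\|_{\rm sp}\le\eta n^{O(1)}$.

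*Proof.* Given $Z$, the rows of $P(0)/(\varsigma\sqrt m)$ are independent $N(0,K)$ vectors. Part (i) follows from the arcsine formula, Lemma A.1(i) and Hoeffding's inequality. Part (iii) follows from Gaussian tails.

For (ii), write $K=(1-\nu)I+\rho^2\mathbf1\mathbf1^\top+K'$, where $0\preceq K'\preceq2\nu I$. A row can be represented as $\sqrt{1-\nu}\,\zeta_i+\rho\zeta_0+e_i$, with independent standard normals $\zeta_0,\dots,\zeta_n$ and $e\sim N(0,K')$. Simultaneously for all rows, $|\rho\zeta_0|=o(1)$ and $\|e\|_\infty=O(\sqrt{\nu\log n})=o(\rho)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of the $\zeta_i$ in each class is within $O(\sqrt{\log n/n})$ of the normal one. Both class means therefore equal $2\Pr\{N(0,1)\le\rho\zeta_0/\sqrt{1-\nu}\}-1+o(\rho)$. ∎

We work on these events from now on.

### A.2 Entrywise control of the polar factor

Let $C^\circ=\sum_ac_a\Pi_a$, with $c_0\asymp1$, $c_1\asymp n$ and $c_0\le c_2\le c_1$. Put
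$$r_a=\sqrt{k_a/c_a}=O(1),\qquad\sigma_a=\sqrt{k_ac_a},\qquad R^\circ=\sum_ar_a\Pi_a,$$
and define the weighted norm
$$|Y|=\max_{a,b}\ \max\{1,\sqrt{c_a/k_b}\}\,\|Y_{ab}\|_\bullet .$$
Both $\|Y\|_\bullet$ and $\|(C^\circ)^{1/2}Y(K^\circ)^{-1/2}\|_\bullet$ are at most $9|Y|$.

**Lemma A.3.** Suppose $C=B^\top B/m$ satisfies $\|C-C^\circ\|_\bullet=O(\nu)$. Let $\Lambda=I+D$, where $D=\operatorname{diag}(v)$ and $\|v\|_\infty\le3\delta$. Then
$$\operatorname{polar}(B\Lambda Z)=BRK^{-1}Z/\sqrt m,\qquad R=R^\circ+Y,\qquad |Y|\lesssim\|v\|_\infty+\nu.\tag{3}$$
If also $c_2\asymp n$, the diagonal $g$ of $CR$ satisfies
$$\Pi_ag=h_a\big(\Pi_av+o(\delta)\big)\quad(a=0,2)\tag{4}$$
in $\ell_\infty$. Here $h_0\asymp n^{-1/2}$ and $h_2\asymp\rho$ are positive and independent of $v$.

*Proof.* **Equations for $R$.** It suffices to find $R$ such that $R^\top CR=K$ and $R\Lambda$ is symmetric positive definite. Indeed, $O=BRK^{-1}Z/\sqrt m$ then satisfies $O^\top O=Z^\top K^{-1}Z$, the projection onto the row space of $Z$. Moreover
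$$B\Lambda Z=O\cdot\sqrt m\,Z^\top R^{-1}\Lambda Z,$$
and $R^{-1}\Lambda=\Lambda(R\Lambda)^{-1}\Lambda$ is positive definite. So $O$ is the polar factor.

With $\Sigma=\sum_a\sigma_a\Pi_a$, the equations $R^\top CR=K$ and $R\Lambda=\Lambda R^\top$ read
$$\Sigma Y+Y^\top\Sigma=\Phi:=K-K^\circ-R^\top(C-C^\circ)R-Y^\top C^\circ Y,$$
$$Y-Y^\top=\Psi:=DR^\top-RD .$$
Since $\Phi$ is symmetric and $\Psi$ is antisymmetric, they are equivalent to
$$Y_{ab}=\mathcal T(Y)_{ab}:=\frac{\Phi_{ab}+\sigma_b\Psi_{ab}}{\sigma_a+\sigma_b}.\tag{5}$$

**Contraction.** The linear map from $(\Phi,\Psi)$ to the right side of (5) obeys
$$|\mathcal T|\lesssim\|(K^\circ)^{-1/2}\Phi(K^\circ)^{-1/2}\|_\bullet+\|\Psi\|_\bullet.\tag{6}$$
For the $\Phi$ term, use $\sqrt{k_ak_b}=O(\sigma_a+\sigma_b)$ and $\sqrt{c_a/k_b}\sqrt{k_ak_b}=\sigma_a$. For the $\Psi$ term we need $\sqrt{c_ac_b}\lesssim\sigma_a+\sigma_b$. This holds if one index is $0$, because $c_0\asymp1$. It holds if one index is $1$, because $c_1\lesssim\sigma_1$. The remaining block $\Psi_{22}$ vanishes, since $\Pi_2$ has rank one and $\Psi$ is antisymmetric.

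On the ball $|Y|\le\sqrt\delta$ we have the following estimates.

- The term $Y^\top C^\circ Y$ enters (6) as $\Omega^\top\Omega$, where $\Omega=(C^\circ)^{1/2}Y(K^\circ)^{-1/2}$. It has size $O(|Y|^2)$ and Lipschitz constant $O(\sqrt\delta)$.
- The other terms of $\Phi$ have size and Lipschitz constant $O(\nu)$.
- We have $\Psi=[D,R^\circ]+DY^\top-YD$. The commutator equals $[D,R^\circ-r_0I]$ and has size $O(\|v\|_\infty)$. The rest is linear in $Y$, with size $O(\delta|Y|)$.

Hence $|\mathcal T(0)|\lesssim\|v\|_\infty+\nu$, and $\mathcal T$ maps the ball into itself with Lipschitz constant $o(1)$. Its fixed point satisfies $|Y|\lesssim\|v\|_\infty+\nu$.

Scale $D$, $C-C^\circ$ and $K-K^\circ$ by a common factor in $[0,1]$. The fixed point varies continuously, and $R\Lambda$ stays symmetric and nonsingular. It starts at $R^\circ\succ0$, so it is positive definite. This proves (3).

**The diagonal.** Substituting the bound on $Y$ into (5), and using $\delta^2=\nu$, gives
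$$|Y-Y^{\rm lin}|\lesssim\nu,\qquad Y^{\rm lin}_{ab}=\frac{\sigma_b(r_b-r_a)}{\sigma_a+\sigma_b}\,D_{ab}.$$
Suppose $c_2\asymp n$, and write
$$CR=C^\circ R^\circ+(C-C^\circ)R+\sum_{a,b}c_aY_{ab}.$$
The diagonals of $D_{10}$ and $D_{20}$ both equal $\Pi_0v/n$, and the diagonal of $D_{21}$ is $\Pi_2v/n$. The contributions to $g$ are therefore as follows.

| Term | Diagonal |
|---|---|
| $C^\circ R^\circ$, blocks $11$ and $22$ | a multiple of $\mathbf1$ |
| $(C-C^\circ)R$, blocks $00,01,02$ | $\lesssim\delta/n$ |
| block $10$ | $\lesssim\delta/n+\nu/\sqrt n$ |
| block $20$ | $h_0\Pi_0v$, with error $\lesssim\nu/\sqrt n$ |
| block $12$ | a multiple of $y$, of size $\lesssim\delta/\sqrt n$ |
| block $21$ | $h_2\Pi_2v$, plus a multiple of $y$ of size $\lesssim\nu$ |

Here
$$h_0=\frac{c_2\sigma_0(r_0-r_2)}{n(\sigma_0+\sigma_2)}\asymp n^{-1/2},\qquad h_2=\frac{c_2\sigma_1(r_1-r_2)}{n(\sigma_1+\sigma_2)}\asymp\rho .$$
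Applying $\Pi_0$ and $\Pi_2$ gives (4). ∎

### A.3 The frozen code (Proposition 3.2)

**Three patterns.** Consider $B^{(0)}_{ji}=\theta+\theta'\tau_{ji}s_{ji}$, $B^{(1)}_{ji}=\theta+\theta's_{ji}$ and $B^*$. By Lemma A.2(i), for any two of them, $B^\top B'/m$ is within $O(\nu)$ of an element of $\mathcal A$ in the norm $\|\cdot\|_\bullet$. For $B=B'$, that element has the following eigenvalues.

| $B$ | $c_0$ | $c_1-c_0$ | $c_2-c_0$ |
|---|---|---|---|
| $B^{(0)}$ | $\theta'^2(1-\omega)$ | $n\theta^2$ | $n\theta'^2\omega$ |
| $B^{(1)}$ | $\theta'^2(1-\omega)$ | $n(\theta^2+\theta'^2\omega)$ | $0$ |
| $B^*$ | $\theta'^2(1-\omega)/2$ | $n((\theta+\alpha)^2+\theta'^2\omega)/4$ | $n\theta'^2(1+\omega)/4$ |

Lemma A.3 applies to each pattern. A unit step changes $P$ by $BR$, and the entries of $BY$ are at most $\|Y\|_\bullet=o(\rho)$.

Put $\tilde s_{ji}=(s_{ji}-\bar s_j^{\,y_i})/\sqrt{1-\omega}=s_{ji}+o(1)$. Then
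$$(BR)_{ji}=\rho+o(\rho)+\begin{cases}\tau_{ji}\tilde s_{ji},&B=B^{(0)},\\ \tilde s_{ji},&B=B^{(1)},\\ (1+\tau_{ji})\tilde s_{ji}/\sqrt2,&B=B^*.\end{cases}\tag{7}$$
To see this, expand $BR^\circ=\sum_ar_aB\Pi_a$.

- The term $a=0$ is exactly the expression in braces.
- Every row of $B$ has mean $(1+o(1))\sqrt{c_1/n}$, so the term $a=1$ is $(1+o(1))\rho$.
- The term $a=2$ is $o(\rho)$. For $B^{(0)}$ and $B^*$ this follows from $r_2\lesssim n^{-1/2}$. For $B^{(1)}$ it follows from Lemma A.2(ii).

**The first two steps.** The function $\log(-\ell')$ is 1-Lipschitz, and scaling $\Lambda$ does not change the polar factor. At time $0$ the pattern is $B^{(0)}$ and all margins are $O(\nu)$. So Lemma A.3 applies with $\|v\|_\infty=O(\nu)$, and $P(1)=\eta B^{(0)}R^\circ$ up to entrywise error $\lesssim\eta\nu$. By (7), $\operatorname{sign}P_{ji}(1)=\tau_{ji}s_{ji}$. The pattern at time $1$ is therefore $B^{(1)}$.

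By (1), $q(1)$ is the diagonal of $B^{(1)\top}P(1)/m$. Elements of $\mathcal A$ have constant diagonal, so $q(1)$ is constant up to error $\lesssim\nu$. Lemma A.3 applies again and gives
$$P_{ji}(2)/\eta=(1+\tau_{ji})\tilde s_{ji}+2\rho+o(\rho).$$
On unmatched pairs the fluctuations have canceled, leaving a positive value. On matched pairs the sign is $s_{ji}$. The pattern at time $2$ is thus $B^*$. The same argument as before shows that $q(2)$ is constant up to error $\lesssim\nu$. Also $q_i(2)=\eta(\theta'+o(1))>0$.

**All later steps.** We prove by induction that, for $t\ge2$, the pattern is $B^*$ and
$$\|\Pi_0q(t)\|_\infty\le\delta,\qquad\|\Pi_2q(t)\|_\infty\le\delta.\tag{8}$$
Suppose this holds up to time $t$. Let $\bar q$ be the mean margin and $\tilde q=q-\bar q\mathbf1$, so $\|\tilde q\|_\infty\le2\delta$. In the $U$ coordinates the buffer is proportional to $B^*(\sum_{t'=2}^t\beta^{t-t'}\Lambda_{t'})Z$. By Taylor expansion, its middle factor is proportional to $I+\operatorname{diag}(v_t)$, where
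$$v_t=-\sum_{t'=2}^t\pi_{t'}\kappa_{t'}\tilde q(t')+O(\delta^2).$$
Here $\pi_{t'}\propto\beta^{t-t'}|\ell'(\bar q(t'))|$ are probability weights, and $\kappa_{t'}=(\ell''/|\ell'|)(\bar q(t'))\le1$. Thus $\|v_t\|_\infty\le3\delta$, and (7) holds at every step through $t$. It follows that
$$P_{ji}(t+1)=(1+\tau_{ji})\tilde s_{ji}\Big(\eta+\frac{T_{t+1}-T_2}{\sqrt2}\Big)+(1+o(1))\rho T_{t+1}.\tag{9}$$
So the pattern remains $B^*$, with the claimed lower bound on $|P_{ji}|$.

Since the pattern is unchanged, $q(t+1)=q(t)+\eta_tg_t$, with $g_t$ as in Lemma A.3. By (7), the entries of $g_t$ are $\theta'/\sqrt2+o(1)\in(0,1)$, and likewise at earlier steps. The margins are therefore positive, which gives $\kappa_{t'}\ge1/2$. They increase by at most $\eta$ per step, which gives
$$\pi_{t'}\le(\beta e^\eta)^{t-t'},\qquad \beta e^\eta\le\beta e^{1-\beta}<1 .$$
By (4), each step changes $\tilde q$ by $O((h_0+h_2)\delta)=o(\delta)$. Summing against the geometric weights yields $v_t=-\bar\kappa\,\tilde q(t)+o(\delta)$ for some $\bar\kappa\in[1/2,1]$. Applying (4) once more,
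$$\|\Pi_aq(t+1)\|_\infty\le(1-\eta_th_a\bar\kappa)\delta+\eta_th_a\,o(\delta)\le\delta\qquad(a=0,2).$$
This closes the induction.

**The matrix $F_t$.** By (3), $F_t=\bar RK^{-1}Z$, where $\bar R=R^\circ+\bar Y$ is the step-weighted average of the matrices $R$ from time $2$ onward. Hence $|\bar Y|\lesssim\delta$, and
$$F_t=(C^\circ)^{-1/2}(I+\bar\Omega)(K^\circ)^{1/2}K^{-1}Z,\qquad\|\bar\Omega\|_{\rm sp}=o(1).$$
Both $(K^\circ)^{1/2}K^{-1}Z$ and $B^*(C^\circ)^{-1/2}/\sqrt m$ have $n$ singular values $1+o(1)$. This gives the singular-value claims.

All entries of $\bar R-r_0I$ are $O(1/n)$, and $K\succeq(1-\nu)I$. Row $f_i$ of $F_t$ therefore satisfies
$$f_i\cdot z_i=\bar R_{ii}=r_0+o(1),\qquad\|f_i\|^2=(\bar RK^{-1}\bar R^\top)_{ii}\le r_0^2+o(1).$$
Since $\|z_i\|=1+o(1)$, the cosine is $1-o(1)$. ∎

### A.4 Decoding (Lemma 3.3)

Fix an output sign and call the subtracted neuron $1$. Then $p_j=Vb_j$, where $b_j\in\{0,1\}^{n/2}$ has entries $\mathbb 1\{s_{ji}\ne s_{1i}\}$. The columns of the invertible matrix $V$ are the vectors $-2\theta's_{1i}f_i/\sqrt m$ from that class.

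**No quadratic form nearly vanishes on the $b_j$.** Condition on $Z$ and neuron $1$. Let $A$ be symmetric with largest absolute entry $1$. We claim that, for an absolute constant $c>0$,
$$\Pr\{|b_j^\top Ab_j|\ge1/(4n)\}\ge c.\tag{10}$$
If some off-diagonal entry has $|A_{ik}|\ge1/(2n)$, the mixed second difference of the form in bits $i,k$ has magnitude at least $1/n$. Otherwise some $|A_{ii}|=1$, and the first difference in bit $i$ has magnitude at least $1/2$. In either case there are two bits such that, whatever the other bits are, one of their four values makes the form at least $1/(4n)$ in magnitude.

Split $N(0,K)$ into independent parts $N(0,I/2)$ and $N(0,K-I/2)$. Given the second part, the bits are independent. With probability at least $1/2$, its two relevant coordinates lie in $[-2,2]$. Each of the four values then has probability bounded below. This proves (10).

The sets $\{b:|b^\top Ab|\ge1/(4n)\}$ are unions of two halfspaces in $O(n^2)$ dimensions, so they have VC dimension $O(n^2)$. Since $m/n^2\to\infty$, with probability $1-o(1)$ the event in (10) holds for at least a fraction $c/2$ of the neurons, simultaneously for all $A$. The least-squares problems therefore have full column rank and condition number $n^{O(1)}$.

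**Exact recovery.** Because $b_{ji}^2=b_{ji}$, the unique solution is
$$Q=V^{-\top}\operatorname{diag}(V^\top\zeta)V^{-1},$$
and similarly for $Q'$. Thus
$$Q'^{-1}Q=V\operatorname{diag}\big((V^\top\zeta)_i/(V^\top\zeta')_i\big)V^{-1}.$$
The singular values of $V$ lie between $n^{-O(1)}$ and $n^{O(1)}$. By Gaussian anticoncentration, with probability $1-o(1)$ so do the magnitudes of all denominators and all eigenvalue gaps. The eigenvectors give $\pm f_i/\|f_i\|$. Since $\sqrt m\,u_1=\sum_iB^*_{1i}f_i$ has all coefficients at least $\alpha$, the orientation is correct.

**Stability.** Each step is a singular-subspace computation, a linear solve or a diagonalization. We have bounded every relevant norm, condition number and inverse gap by $n^{O(1)}$. The standard perturbation bounds for these operations show that a perturbation $n^{-C'}$ is amplified by at most $n^{O(1)}$, with an exponent independent of $C'$. ∎

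### A.5 Proof of Theorem 3.1

(a) We have $\|U_2\|_{\rm sp}\le\eta n^{O(1)}$. For $C$ large, Proposition 3.2 shows that the rescaled input is within $n^{-C'}$ of a matrix $B^*F/\sqrt m$ as in Lemma 3.3. The bounds on $F_t$ are uniform in $t$, so this also holds for limit points. The outputs are within $o(1)$ of $y_iz_i=x_i$.

(b) Freeze $B=B^*$ in (1), so that the margins are linear in $U$. Let $\gamma>0$ be the largest minimum margin of this linear model on the spectral unit ball. Let $\bar\lambda_t$ be the diagonal weights in the buffer, normalized to sum to one. Testing against a maximizer gives
$$\bar\lambda_t\cdot g_t=\|B^*\operatorname{diag}(\bar\lambda_t)Z\|_{\rm nuc}/\sqrt m\ge\gamma .$$

Let $S(q)=-\log\sum_ie^{-q_i}$. As $t\to\infty$, all margins diverge, their increments vanish, and the buffer weights decay geometrically. Hence $\bar\lambda_t-\nabla S(q(t))\to0$. It follows that
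$$S(q(t+1))-S(q(t))\ge\eta_t(\gamma-o_{t\to\infty}(1)),$$
and so $\liminf_t\min_iq_i(t)/T_t\ge\gamma$.

Also $\limsup_t\|U_t\|_{\rm sp}/T_t\le1$. Every limit point of $U_t/T_t$ therefore has norm one and maximizes the linear margin. By (9) its preactivations are nonzero, so the network agrees with the linear model in a neighborhood. This gives local optimality, and convex duality gives (2). ∎

### A.6 Collapse (Lemma 4.1)

Row $j$ of $B\Lambda Z$ is $Z^\top c$, where $c=(B_{ji}\lambda_i)_i$ is nonnegative and nonzero.

For $\ell_2$, condition (2) makes $u_j$ a positive multiple of $Z^\top c$. All entries of $K$ are positive, so $Zu_j>0$.

For $\ell_\infty$, normalize $\|U\|_\infty=1$. By (2), $Zu_j$ is a subgradient at $c$ of $\psi(c)=\|Z^\top c\|_1$. Scale $c$ so that $c^\top K^\circ c=1$. Then $\mathbf1\cdot c\ge(1+\rho^2)^{-1/2}$, and hence $(K^\circ c)_i\ge\rho^2/\sqrt{1+\rho^2}$.

Put $s=(K^\circ c)_i/(1+\rho^2)>0$ and $c'=c-se_i$. Then $c'^\top K^\circ c'\le1-\rho^4/4$. Since $n^{-1/2}=o(\rho^4)$, Lemma A.1(ii) gives $\psi(c')<\psi(c)$. The subgradient inequality $\psi(c')\ge\psi(c)-s\,u_j\cdot z_i$ now forces $u_j\cdot z_i>0$. ∎

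### A.7 The bound against all attacks (Theorem 4.2)

We attach to $W$ a group $H(W)$ that fixes it. In the orthogonal case, it consists of the orthogonal maps that fix the row space of $W$ pointwise. In the permutation case, let $S_\pm$ be the set of coordinates whose column of $U$ equals $\pm\|U\|_\infty\mathbf1$. Then $H(W)$ permutes within $S_+$ and within $S_-$. Let $\mathcal V$ be the subspace of vectors fixed by $H(W)$.

**Lemma A.4.** Fix an equivariant rule and an attack. With probability $1-o(1)$, all outputs and examples satisfy
$$|\hat x\cdot x_i|\le\|\operatorname{proj}_{\mathcal V}x_i\|+\nu,$$
provided, in the orthogonal case, that $W$ has rank at most two.

*Proof.* Let $g$ be uniform on $G$ and, given $W$, let $h$ be uniform on $H(W)$. The product $hg$ is uniform on $G$ and independent of $(X,W)$. Thus $(X,W)$ has the law of
$$(Xhg,Whg)=(Xg\cdot g^{-1}hg,\ Wg).$$
Since $g^{-1}hg$ is uniform on $H(Wg)$, the pair $(X,W)$ has the same law as $(Xh,W)$.

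We may therefore apply $h$ to the data after the attack has chosen its outputs. The inner product of $\hat x$ with the transformed $x_i$ has mean $\hat x\cdot\operatorname{proj}_{\mathcal V}x_i$. In the orthogonal case its variance is at most $\|x_i\|^2/(d-2)$. In the permutation case, a block $S$ with $|S|\ge2$ contributes at most $\|\hat x|_S\|^2\|x_i|_S\|^2/(|S|-1)$, for a total of at most $2\|x_i\|_\infty^2$.

By Lemma A.1, both variances are $O(\log n/d)$. Chebyshev's inequality and a union bound over $2n^2$ pairs give failure probability $O(n^2\log n/(d\nu^2))=o(1)$. ∎

It remains to bound the projections at KKT directions.

**The $\ell_2$ case.** Let $\Gamma=B^{\flat\top}B^\flat/m$. By Lemma 4.1, $q$ is proportional to $(\Gamma\circ K)\lambda$, where $\circ$ is the entrywise product. The support condition says that $\lambda$ minimizes $\lambda^\top(\Gamma\circ K)\lambda$ on the simplex.

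The matrix $\Gamma\circ K^\circ=\frac{1+\alpha^2}2I+\rho^2\Gamma$ lies in $\mathcal A$ and has eigenvalues at least $1/2$. Its inverse has bounded absolute row sums. It differs from $\Gamma\circ K$ by at most $\nu$ in $\|\cdot\|_\bullet$. A Neumann series shows that $(\Gamma\circ K)^{-1}\mathbf1$ is positive, with entries equal up to a factor $1+O(\nu)$. Its normalization is the unique minimizer, so $\lambda_i=(1+O(\nu))/n$.

The space $\mathcal V$ is spanned by the $\lambda$-weighted means $\bar z_\pm$ of the $z_i$ in the two classes. By Lemma A.1,
$$z_i\cdot\bar z_\pm=\rho^2+O(1/n),\qquad\|\bar z_+\|^2=\rho^2+O(1/n),\qquad\|\bar z_+-\bar z_-\|^2\asymp1/n .$$
So $z_i$ has component $(1+o(1))\rho$ along $\bar z_+$ and component $O(n^{-1/2})$ along $\bar z_+-\bar z_-$. These two directions have cosine $o(1)$. Hence $\|\operatorname{proj}_{\mathcal V}z_i\|=(1+o(1))\rho$. Each $u_j$ is proportional to a convex combination of $\bar z_\pm$ and attains this value.

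**The $\ell_\infty$ case.** Normalize $\|U\|_\infty=1$. The rows of $B^\flat\Lambda Z$ take two values $Z^\top c^\pm$, where $c^++c^-=(1+\alpha)\lambda$. Let $\bar c^\pm$ be the corresponding vectors for uniform $\lambda$. The smallest margin is at most the mean margin, so (2) gives
$$(1+\alpha)\psi(\lambda)\le\psi(c^+)+\psi(c^-)\le\psi(\bar c^+)+\psi(\bar c^-).$$
By Lemma A.1(ii), $\rho^2+\|\lambda\|^2\le(1+O(n^{-1/2}))(\rho^2+4/n)$. Thus $\|\lambda\|=O(n^{-1/4})$. Each $Z^\top c^\pm$ is therefore within $O(n^{-1/4})$ of $(\mathbf1\cdot c^\pm)\mu$, and $\mathbf1\cdot c^\pm\ge\alpha$.

Let $E$ be the set of coordinates at which either vector fails to have the strict sign of $\mu$. With probability $1-o(1)$, only $O(n^{-1/8}d/\rho)$ coordinates satisfy $|\mu_l|\le n^{-1/8}/\sqrt d$. At most $O(n^{-1/4}d)$ other coordinates can lie in $E$. Hence $|E|\le n^{-1/9}d$, and $\|z_i|_E\|=o(\rho)$ by Lemma A.1(i).

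Outside $E$, condition (2) forces $u_{jl}=\operatorname{sign}\mu_l$ for every $j$. So $S_\pm$ differs from $\{l:\pm\mu_l>0\}$ only inside $E$. Concentration on the latter sets, which are independent of the $\xi_i$, gives
$$|S_\pm|=(1+o(1))\frac d2,\qquad\sum_{l\in S_\pm}z_{il}=\pm(1+o(1))\,\rho\sqrt{\frac d{2\pi}} .$$
Each of $S_\pm$ contributes $(1+o(1))\rho^2/\pi$ to $\|\operatorname{proj}_{\mathcal V}z_i\|^2$, and the remaining coordinates contribute $o(\rho^2)$. The same sums show that $\cos^2(u_j,z_i)=(2/\pi+o(1))\rho^2$. Lemma A.4 completes both parts. ∎

### A.8 Corollary 4.3 and Proposition 4.4

*Proof of Corollary 4.3.* A gradient step adds a fixed positive multiple of $B\Lambda K$ to $P$. Every entry of this matrix is at least $(\alpha\rho^2/2)\operatorname{tr}\Lambda$. If $\sum_t\operatorname{tr}\Lambda_t$ were finite, the iterates would converge and $\Lambda_t$ would have a positive limit, a contradiction. So all entries of $P$ eventually become and remain positive.

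From then on, the iteration is gradient descent for a separable linear logistic problem with slopes $B^\flat$. For a sufficiently small step and any starting point, it converges in direction to the Euclidean maximum-margin solution (Soudry et al., 2018). That solution is a positive multiple of some $B^\flat\Lambda Z$, so it has $P>0$ and satisfies (2).

On the event of convergence, the noisy normalized iterate converges in total variation to the noisy limit. The noisy limit is a randomized function of the limit, so Theorem 4.2 applies to it. ∎

*Proof of Proposition 4.4.* A fresh example $x=yz$, with $z=\mu+\xi$, has margin $m^{-1/2}\sum_jb_j\,u_j\cdot z$ for some $b_j\in[\alpha,1]$.

At $\ell_2$ and $\ell_\infty$ KKT directions, Section A.7 gives $\cos(u_j,\mu)\ge1/2$. All terms are then positive except with probability $me^{-\Omega(\rho^2d)}$.

For a limit point $U$ of $U_t/T_t$, let $\bar z$ be the mean of the $z_i$. Averaging (9) over $i$ gives $\sqrt m\,u_j\cdot\bar z=(1+o(1))\rho$. The margin is thus at least
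$$(1-o(1))\alpha\rho-\|\bar z-\mu\|-\|U\xi\| .$$
The second term is $O(n^{-1/2})$, and $\mathbb E\|U\xi\|^2\le n/d$. So the margin is positive with probability $1-o(1)$. ∎

### A.9 The cubic activation (Theorem 4.5)

In this range of $\rho$, Lemma A.1 shows that $K$ has positive entries and $\|XX^\top-I\|_\bullet=o(1)$. Put $h_j=Xw_j$ and $t_j=\max_i(h_{ji})_+$. Every network satisfies
$$\sum_iy_if(x_i)\le\sum_j|a_j|\,t_j\,\|h_j\|^2.\tag{11}$$

**(a)** Take $W=(XX^\top)^{-1/2}X$ and $a=y/\sqrt n$, padded with zeros. This network has norm one and margin $(1-o(1))/\sqrt n$.

For a maximizer of norm one, $t_j\le\|h_j\|\le1+o(1)$ and $\sum_j\|h_j\|^2\le(1+o(1))n$. Cauchy–Schwarz in (11) gives $\sum_jt_j^2\|h_j\|^2\ge(1-o(1))n$. Hence at least $(1-o(1))n$ neurons have $t_j\ge1-o(1)$. Since $\|w_j\|\le1$, each of them is within $o(1)$ of an example. No two share an example, because $\|Wx_i\|\le1+o(1)$.

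**(b)** Let $A=\sqrt{2d/\pi}$. For each $i$, use $\lfloor m/n\rfloor$ neurons with $w_j=\operatorname{sign}x_i$ and $a_j=y_i$. Concentration gives $\|x_i\|_1=(1+o(1))A$, and for $k\ne i$,
$$|x_i\cdot\operatorname{sign}x_k|=O(\rho^2\sqrt d+\sqrt{\log n})=o(A/n).$$
This network has norm one and margin $(1-o(1))A^3m/n$.

For a maximizer of norm one, duality and Lemma A.1(ii) give $t_j\le\|h_j\|\le(1+o(1))A$. By (11), all but $o(m)$ neurons satisfy $h_{j,i(j)}\ge(1-o(1))A$ for some example $i(j)$. For these neurons, $\cos^2(w_j,x_{i(j)})\ge2/\pi-o(1)$ and $\sum_{i\ne i(j)}h_{ji}^2=o(A^2)$.

The examples that are not of the form $i(j)$ therefore have total margin $o(mA^3)$. Each has margin at least $(1-o(1))A^3m/n$, so there are $o(n)$ of them.

**(c)** Let $w_+$ be the shortest vector with $w_+\cdot x_i\ge1$ on the positive class. Its optimality conditions give $w_+=\sum_i\pi_ix_i$, with $\pi\ge0$ and $\sum_i\pi_i=\|w_+\|^2$. On the support of $\pi$, the matrix $(\pi_k\,x_i\cdot x_k)_{i,k}$ is positive with row sums one. Its spectral radius is therefore one, and so $\sum_i\pi_ix_ix_i^\top\preceq I$.

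Take any network with margins at least one, and put $v_j=a_j^{1/3}w_j$ for the neurons with $a_j>0$. Each positive example satisfies $\sum_j(v_j\cdot x_i)_+^3\ge1$, and hence $\sum_j(v_j\cdot x_i)^2\ge1$. Summing with weights $\pi_i$ gives $\sum_j\|v_j\|^2\ge\|w_+\|^2$.

For fixed $v_j$, the least value of $a_j^2+\|w_j\|^2$ is $c\|v_j\|^{3/2}$, for an absolute constant $c$. The positive neurons thus cost at least
$$c\sum_j\|v_j\|^{3/2}\ge c\Big(\sum_j\|v_j\|^2\Big)^{3/4}\ge c\|w_+\|^{3/2}.$$
Equality requires a single nonzero $v_j$, which must equal $w_+$. The same argument gives a vector $w_-$ for the negative class. Inner products between the classes are negative, so the two-neuron network is feasible and attains both bounds.

Finally, $\|XX^\top-I\|_\bullet=o(1)$ gives $\pi_i=1+o(1)$ for all $i$. Hence $\|w_\pm\|^2=(1+o(1))n/2$, $|w_\pm\cdot x_i|\le1$, and $\cos(w_+,w_-)=o(1)$. Every example has projection $O(n^{-1/2})$ onto the span of $w_\pm$, and Lemma A.4 gives $\max_i\mathrm{leak}_i=o(1)$. ∎
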